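# The Optimal Convergence Rate for SimpleMKKM under an Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple multiple kernel $k$-means (SimpleMKKM) learns the weights of $m$ kernels on $n$ samples through repeated calls to relaxed kernel $k$-means. We determine how fast a deterministic method of this kind can converge. Suppose that the kernels have unit diagonal, and that $\lambda_{k+1}\le\theta\lambda_k$ for every combined kernel whose objective is at most that of the average kernel, where $0<\theta<1$. Put $\kappa=(1+3\theta)/(1-\theta)$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For large $T$, every deterministic algorithm has relative error at least $T^{-19}\rho^{2T}$ after $T$ calls, on some such instance of size polynomial in $T$. Given $\theta$, a multiplicative update with momentum attains error $(mn)^{O_\theta(1)}T^2\rho^{2T}$. The base $\rho^2$ is therefore exact. In contrast, the original reduced gradient method with exact line search can need $\Omega(m)$ iterations to reach 2% error, however small $\theta$ is. We also find a sharp threshold for plain alternating optimization. When the gap holds for all weights, it converges linearly if $\theta<1/5$, and it can oscillate forever for every $\theta>1/5$.

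## 1. Introduction

Multiple kernel clustering combines several kernel matrices into one and clusters with the result. Classical multiple kernel $k$-means (Huang et al., 2012) minimizes one loss over both the kernel weights and the partition, and alternates between the two. SimpleMKKM (Liu et al., 2020) instead minimizes the kernel alignment over the weights and maximizes it over the partition. Its authors set alternation aside and apply reduced gradient descent to the optimal value of the inner problem.

Later work has localized this objective (Liu et al., 2021), argued that it can be minimized globally (Liu, 2023), and proved that the learned weights are statistically consistent under eigenvalue gap assumptions (Liang et al., 2023). These results do not say how many kernel $k$-means problems must be solved. This number governs the running time, since each one requires an eigendecomposition. Liu et al. (2020) assert convergence without a rate, and usually observe it within ten iterations. They also report worse clustering when the same objective is optimized by alternation.

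In this paper we find the best possible linear rate in terms of one quantity, the ratio $\theta$ of the $(k+1)$-th to the $k$-th eigenvalue of the combined kernel. We assume unit diagonals and a bound on this ratio over the initial sublevel set. We first show that, in multiplicative coordinates, the objective has condition number at most $\kappa=(1+3\theta)/(1-\theta)$ at its optimum, whatever the number of kernels, samples and clusters. This leads to an algorithm that, given $\theta$, reaches relative error $\varepsilon$ in

$$\frac{\log(1/\varepsilon)}{2\log(1/\rho)}+O_\theta\big(\log(mn)+\log\log(1/\varepsilon)\big)$$

calls. Our main result is a lower bound for all deterministic algorithms with the same leading term, including its constant. It uses instances in which $m$, $n$ and $k$ are polylogarithmic in $1/\varepsilon$. Finally, we examine the two methods compared by Liu et al. (2020). Reduced gradient descent with exact line search has no rate that depends on $\theta$ alone. Alternation does have one, provided that $\theta<1/5$ for all weights, and the constant $1/5$ cannot be raised.

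## 2. Related Work

We recall the SimpleMKKM problem and then the optimization results closest to ours.

### 2.1 SimpleMKKM

Let $K_1,\dots,K_m$ be positive semidefinite $n\times n$ matrices, let $1\le k<n$, and let $\Delta$ be the probability simplex in $\mathbb R^m$. SimpleMKKM solves

$$J^*=\min_{\gamma\in\Delta}J(\gamma),\qquad J(\gamma)=\max_{H^\top H=I_k}\mathrm{Tr}(K_\gamma HH^\top),\qquad K_\gamma=\sum_p\gamma_p^2K_p. \tag{1}$$

Thus $J(\gamma)$ is the sum of the $k$ largest eigenvalues of $K_\gamma$. For a maximizer $H$, the *alignments* are $a_p(\gamma)=\mathrm{Tr}(K_pHH^\top)$. If $\lambda_k(K_\gamma)>\lambda_{k+1}(K_\gamma)$, then $HH^\top$ is unique, $J$ is smooth near $\gamma$, and $\partial_pJ=2\gamma_pa_p$. The differentiability theorem of Liu et al. (2020) uses this uniqueness, so a gap is implicit in their analysis.

Their algorithm follows SimpleMKL (Rakotomamonjy et al., 2008). It starts from the uniform weights $\gamma^0=\mathbf 1/m$. At a positive $\gamma$, it picks an index $u$ of a largest weight and performs a line search along

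$$d_p=\partial_uJ-\partial_pJ\quad(p\ne u),\qquad d_u=-\sum_{p\neq u}d_p. \tag{2}$$

The alternating scheme, which they call KAMM-A, minimizes over $\gamma$ with $H$ fixed. The exact minimizer is

$$\gamma^{t+1}_p\propto 1/a_p(\gamma^t). \tag{3}$$

Bang et al. (2018) also use alternation, for a different min-max clustering objective.

### 2.2 Rates for Gradient and Fixed-Point Methods

For quadratics with condition number $\kappa$, the factor $\rho$ is attained by the heavy ball method (Polyak, 1964). It cannot be improved in high dimension (Nemirovski and Yudin, 1983; Nesterov, 2004). That lower bound does not transfer directly to (1). The function $J$ has a special form, the class of such functions is not closed under rotations of the weights, and kernel $k$-means returns more than a gradient. We keep the classical ideas of a chain and a resisting oracle. We replace the rotations by nearly $\pm1$ vectors, obtained from the vertex argument used by Beck and Fiala (1981).

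Our upper bounds are related to the computation of Lewis weights. There, a plain fixed-point iteration contracts for $p<4$ (Cohen and Peng, 2015), and other methods handle larger $p$ (Fazel et al., 2022; Gribling et al., 2026; Padmanabhan, 2026). Our damped phase uses an entropy potential, as is usual in relative smoothness (Lu et al., 2018); see also Chu and Li (2026) on multiplicative gradient methods. The ingredient specific to (1) is a curvature bound in terms of the eigenvalue ratio. We know of no earlier lower bound for solving (1), and of no earlier convergence threshold for (3).

## 3. Solving SimpleMKKM at the Optimal Rate

This section sets up the model, bounds the curvature of $J$, and derives the algorithm and its rate.

### 3.1 Formulation

All instances have unit diagonal, so $\mathrm{Tr}K_p=n$. We extend $J$ to $\mathbb R^m$ by (1). It is homogeneous of degree two. The relative error of $\gamma\in\Delta$ is

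$$\mathrm{err}(\gamma)=\log\big(J(\gamma)/J^*\big).$$

An algorithm knows $m,n,k$ and $\theta$, and accesses the kernels through *calls*. A call at $\gamma$ returns the whole matrix $K_\gamma$, a maximizer $H$, and all $m$ alignments. If there are several maximizers, any one may be returned. Computation between calls is unrestricted. This model includes (2) with any line search based on values and gradients, the scheme (3), and quasi-Newton, bundle and cutting plane methods.

Fix $\theta\in(0,1)$. A vector $\gamma$ is *$\theta$-separated* if $\lambda_k(K_\gamma)>0$ and $\lambda_{k+1}(K_\gamma)\le\theta\lambda_k(K_\gamma)$. This property is invariant under scaling of $\gamma$. An instance is *$\theta$-separated* if every point of

$$S=\{\gamma\in\Delta: J(\gamma)\le J(\gamma^0)\}$$

is $\theta$-separated. It is *globally $\theta$-separated* if every point of $\Delta$ is. Throughout,

$$q=\frac{1+\theta}{1-\theta},\qquad \kappa=2q-1=\frac{1+3\theta}{1-\theta},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

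Products, quotients and powers of vectors are entrywise. We call $b\in\mathbb R^m$ a *minorant* if $J(\gamma)\ge\sum_pb_p\gamma_p^2$ for all $\gamma$. Every alignment vector is a minorant.

**Lemma 1.**

(a) *We have $k\|\gamma\|_2^2\le J(\gamma)\le n\|\gamma\|_2^2$. Hence $k\mathbf 1$ is a minorant and $k/m\le J^*\le J(\gamma^0)\le n/m$.*

(b) *Every positive minorant $b$ satisfies $J^*\sum_p1/b_p\ge1$.*

(c) *A $\theta$-separated instance has a unique minimizer $\gamma^*$. With $a^*=a(\gamma^*)$, we have $\gamma_p^*a_p^*=J^*$, $a^*_p\ge1/m$ and $\gamma^*_p\ge1/(mn)$ for all $p$. Moreover,*

$$\frac{J(\gamma)}{J^*}-1\ge\sum_p\frac{(\gamma_p-\gamma_p^*)^2}{\gamma_p^*}\qquad(\gamma\in\Delta). \tag{4}$$

(d) *All alignments are positive on $S$ if the instance is $\theta$-separated, and on $\Delta$ if it is globally $\theta$-separated.*

*Proof.* Part (a) compares the $k$ largest eigenvalues with the trace $n\|\gamma\|_2^2$. Part (b) holds because the minimum of $\sum_pb_p\gamma_p^2$ on $\Delta$ is $(\sum_p1/b_p)^{-1}$.

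For (c), let $\gamma^*$ be any minimizer. If $\gamma^*_p=0$, then raising this weight to $\epsilon$ and normalizing gives a value at most $(J^*+n\epsilon^2)/(1+\epsilon)^2$, which is below $J^*$ for small $\epsilon$. So $\gamma^*$ is positive. Since $\gamma^*\in S$, the function $J$ is smooth there, and stationarity makes $\gamma_p^*a_p^*$ independent of $p$. Its value is $\sum_p(\gamma_p^*)^2a_p^*=J^*$. The two lower bounds follow from $\gamma_p^*\le1$, $a_p^*\le n$ and (a). As $a^*$ is a minorant, $J(\gamma)\ge J^*\sum_p\gamma_p^2/\gamma_p^*$. This is (4), and it implies uniqueness.

For (d), suppose that $a_p(\gamma)=0$, so that $K_pH=0$. Increase $\gamma_p$. The span of $H$ remains invariant, with the same eigenvalues, while the largest eigenvalue on its complement tends to infinity. When that eigenvalue first reaches $\lambda_k$, the value of $J$ is unchanged and the sum of the weights has grown. The normalized point has a smaller objective and no gap, which contradicts separation. ∎

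### 3.2 The Curvature of the Objective

Write $w=\gamma^2$ and $F(w)=J(\gamma)$, so that $\nabla F=a$.

**Theorem 1.**

(a) *If $\gamma$ is positive and $\theta$-separated, then for all $\delta\in\mathbb R^m$,*

$$0\le\nabla^2F(w)[w\delta,w\delta]\le(q-1)\Big(\sum_pw_pa_p\delta_p^2-\frac{(\sum_pw_pa_p\delta_p)^2}{F(w)}\Big). \tag{5}$$

(b) *Let $\gamma,\tilde\gamma$ be positive vectors, and put $\gamma(\tau)=((1-\tau)\gamma^{2q}+\tau\tilde\gamma^{2q})^{1/(2q)}$. If $\gamma(\tau)$ is $\theta$-separated for all $\tau\in[0,\tau_1]$, where $\tau_1\le1$, then on this interval*

$$J(\gamma(\tau))^q\le(1-\tau)J(\gamma)^q+\tau J(\gamma)^{q-1}\sum_pa_p(\gamma)\gamma_p^2\Big(\frac{\tilde\gamma_p}{\gamma_p}\Big)^{2q}. \tag{6}$$

*The right side is the tangent to the left side at $\tau=0$.*

*Proof.* Let $v_i$ be orthonormal eigenvectors of $K_\gamma$ with decreasing eigenvalues $\lambda_i$. Put $E=\sum_pw_p\delta_pK_p$ and $E_{ij}=v_i^\top Ev_j$. The second-order perturbation formula for an isolated group of eigenvalues (Kato, 1966) reads

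$$\nabla^2F(w)[w\delta,w\delta]=2\sum_{i\le k<j}\frac{E_{ij}^2}{\lambda_i-\lambda_j}.$$

Adding a constant to $\delta$ changes neither this sum nor the right side of (5). We may therefore assume that $\sum_pw_pa_p\delta_p=0$.

If $\lambda_j=0$, then $K_pv_j=0$ for all $p$, so $E_{ij}=0$. We omit these indices. For the others, $\lambda_j\le\theta\lambda_i$ gives

$$\frac{2}{\lambda_i-\lambda_j}\le\frac{2\theta}{(1-\theta)\lambda_j}=\frac{q-1}{\lambda_j}.$$

Fix $i\le k$, and put $s_i=\sum_{j>k}E_{ij}^2/\lambda_j$ and $z=\sum_{j>k}(E_{ij}/\lambda_j)v_j$. Then $s_i=v_i^\top Ez=z^\top K_\gamma z$. By Cauchy–Schwarz,

$$s_i=\sum_pw_p\delta_p\,v_i^\top K_pz\le\Big(\sum_pw_p\delta_p^2\,v_i^\top K_pv_i\Big)^{1/2}s_i^{1/2}.$$

Hence $\sum_{i\le k}s_i\le\sum_pw_pa_p\delta_p^2$, which proves (a).

For (b), let $w(\tau)=\gamma(\tau)^2$, $f(\tau)=F(w(\tau))$ and $\delta=w'/w$. Since $w^q$ is affine in $\tau$, we have $w''=-(q-1)w\delta^2$. By (5),

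$$f''=\nabla^2F[w\delta,w\delta]-(q-1)\sum_pw_pa_p\delta_p^2\le-(q-1)\frac{(f')^2}{f}.$$

This says that $f^q$ is concave. At $\tau=0$ we have $q\delta=(\tilde\gamma/\gamma)^{2q}-\mathbf 1$, which gives the stated tangent. ∎

### 3.3 The Optimization Algorithm

Minimizing the right side of (6) over $\tilde\gamma\in\Delta$ gives a damped form of (3). We run this step until the weights are close to optimal, and then add momentum. The constant $C_0$ below depends only on $\theta$ and is fixed in the proof of Theorem 3.

> **Algorithm 1.** Start at $\gamma^0=\mathbf 1/m$ and put $t_0=\lceil C_0\log(mn)\rceil$. For $t=0,1,\dots$:
>
> 1. Make one call to obtain $a^t=a(\gamma^t)$.
> 2. If $t<t_0$, set $\gamma^{t+1}\propto\gamma^t\,(\gamma^ta^t)^{-1/\kappa}$.
> 3. If $t\ge t_0$, set $\gamma^{t+1}\propto\gamma^t\,(\gamma^ta^t)^{-(1-\rho)^2}(\gamma^t/\gamma^{t-1})^{\rho^2}$, omitting the last factor when $t=t_0$.
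>
> Each iterate is normalized to lie in $\Delta$.

Apart from the call, an iteration takes $O(m)$ operations. There is no line search.

### 3.4 Convergence

**Theorem 2.** *On a $\theta$-separated instance, the damped iteration in step 2 never increases $J$, and*

$$\mathrm{err}(\gamma^t)\le2(1-1/\kappa)^t\log(n/k).$$

*Proof.* Let $\gamma\in S$ be positive, and let $\mathbb E_\gamma$ denote the average over $p$ with weights $\gamma_p$. Put $Z_p=J(\gamma)/(\gamma_pa_p)$ and $N=\mathbb E_\gamma Z^{1/\kappa}$. The next iterate is $\tilde\gamma=\gamma Z^{1/\kappa}/N$.

Since $\mathbb E_\gamma Z^{-1}=1$, Jensen's inequality gives $N\ge1$. Equality holds only if $Z=\mathbf 1$, in which case $\tilde\gamma=\gamma$. Because $2q=\kappa+1$, the right side of (6) equals $J(\gamma)^q(1-\tau+\tau N^{-\kappa})$.

Suppose that $N>1$. We claim that the normalized path $\gamma(\tau)$ stays in $S$. By concavity, $\sum_p\gamma_p(\tau)\ge1$, so normalization does not increase $J$. The tangent in (6) has negative slope, so the path initially lies in $S$. Let $[0,\tau_1]$ be the largest interval on which it does. By (6), $J(\gamma(\tau_1))<J(\gamma)$, and continuity then forces $\tau_1=1$. In both cases, therefore, $\tilde\gamma\in S$ and

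$$q\,\mathrm{err}(\tilde\gamma)\le q\,\mathrm{err}(\gamma)-\kappa\log N. \tag{7}$$

Let $L(\gamma)=\sum_p\gamma_p^*\log(\gamma_p^*/\gamma_p)\ge0$. As $a(\gamma)$ is a minorant, $J^*\ge J(\gamma)\,\mathbb E_{\gamma^*}[\gamma^*/(\gamma Z)]$. Jensen's inequality turns this into $\mathbb E_{\gamma^*}\log Z\ge L(\gamma)+\mathrm{err}(\gamma)$. Consequently,

$$\kappa L(\tilde\gamma)=\kappa L(\gamma)-\mathbb E_{\gamma^*}\log Z+\kappa\log N\le(\kappa-1)L(\gamma)-\mathrm{err}(\gamma)+\kappa\log N.$$

Add (7) and use $q\le\kappa$. The potential $V=\kappa L+q\,\mathrm{err}$ then satisfies $V(\tilde\gamma)\le(1-1/\kappa)V(\gamma)$.

By Jensen's inequality and Lemma 1(a), $L(\gamma^0)\le\log(m\|\gamma^*\|_2^2)\le\log(mJ^*/k)$ and $\mathrm{err}(\gamma^0)\le\log(n/(mJ^*))$. So $V(\gamma^0)\le\kappa\log(n/k)$. The result follows since $\kappa<2q$. ∎

**Theorem 3.** *There are constants $C_0$ and $C$, depending only on $\theta$, such that on every $\theta$-separated instance and for every $T\ge1$, Algorithm 1 satisfies*

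$$\mathrm{err}(\gamma^T)\le(mn)^CT^2\rho^{2T}.$$

*Proof.* For $e\in\mathbb R^m$, define

$$R(e)=e+\log\big(a(\gamma^*\exp e)/a^*\big),\qquad\|e\|_*^2=\sum_p\gamma_p^*e_p^2.$$

By Lemma 1(c), $\|e\|_*\le\|e\|_\infty\le\sqrt{mn}\,\|e\|_*$.

*The linear part.* Let $A$ be the Jacobian of $R$ at $0$, and let $w=(\gamma^*)^2$. Since $\gamma_p^*/a_p^*=w_p/J^*$,

$$\langle\delta,(A-I)\delta'\rangle_*=\frac2{J^*}\nabla^2F(w)[w\delta,w\delta'].$$

So $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_*$. By (5) and $w_pa_p^*=J^*\gamma_p^*$, its spectrum lies in $[1,\kappa]$.

*The remainder.* Put $g=1-\theta$, $r=g^2/(64mn)$, $K=K_{\gamma^*}$ and $\lambda=\lambda_k(K)$. For complex $z$ with $\|z\|_\infty\le r$, write

$$K(z)=\sum_pw_p\exp(2z_p)K_p=K+K^{1/2}DK^{1/2},\qquad D=\sum_p(\exp(2z_p)-1)M_p.$$

Here $M_p=w_pK^{-1/2}K_pK^{-1/2}$, with inverses taken on the range of $K$. These matrices are positive semidefinite and sum to at most $I$, so $\|D\|\le4r$.

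On the circle $|\zeta|=(1+\theta)\lambda/2$, every eigenvalue $\mu$ of $K$ satisfies $|\zeta-\mu|\ge g\max(\mu,\lambda)/2$. Thus $G=(\zeta-K)^{-1}$ obeys $\|K^{1/2}GK^{1/2}\|\le2/g$ and $\|GK^{1/2}\|^2\le4/(g^2\lambda)$. The series

$$(\zeta-K(z))^{-1}-G=GK^{1/2}D\sum_{i\ge0}\big(K^{1/2}GK^{1/2}D\big)^iK^{1/2}G$$

therefore converges and has norm at most $32r/(g^2\lambda)$. Integrating around the circle gives a holomorphic projector $Q(z)$ with $\|Q(z)-Q(0)\|\le32r/g^2$. For real $z$, it projects onto the eigenvectors of the $n-k$ smallest eigenvalues.

Hence $\mathrm{Tr}(K_p(I-Q(z)))$ is a holomorphic extension of the alignment. It differs from $a_p^*$ by at most $32nr/g^2=1/(2m)\le a_p^*/2$, so the logarithm in $R$ has modulus at most one. Cauchy's estimates along complex lines bound its first-order Taylor remainder by $2(\|e\|_\infty/r)^2$ when $\|e\|_\infty\le r/2$. With $M=2mn/r^2$, we obtain

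$$\|R(e)-Ae\|_\infty\le M\|e\|_*^2\qquad\text{whenever }\|e\|_*\le1/M. \tag{8}$$

*The momentum phase.* Put $e_{-1}=e_0=\log(\gamma^{t_0}/\gamma^*)$ and

$$e_{t+1}=e_t-(1-\rho)^2R(e_t)+\rho^2(e_t-e_{t-1}).$$

Alignments are scale invariant and $\gamma^*a^*$ is constant, so $\gamma^{t_0+t}\propto\gamma^*\exp e_t$.

Let $B=(1+\rho^2)I-(1-\rho)^2A$. Since $(1-\rho)^2\kappa=(1+\rho)^2$, the spectrum of $B$ lies in $[-2\rho,2\rho]$. Define $P_{-1}=0$, $P_0=I$ and $P_{t+1}=BP_t-\rho^2P_{t-1}$. Then $P_t=\rho^tU_t(B/(2\rho))$, where $U_t$ is the Chebyshev polynomial of the second kind. So $\|P_t\|_*\le(t+1)\rho^t$. Also,

$$e_t=(P_t-\rho^2P_{t-1})e_0-(1-\rho)^2\sum_{s<t}P_{t-1-s}\big(R(e_s)-Ae_s\big).$$

Suppose that $\|e_0\|_*\le c/M$, with $c=c(\theta)$ small enough. We claim that

$$\|e_t\|_*\le3(t+1)\rho^t\|e_0\|_*\le1/M. \tag{9}$$

The second inequality holds for small $c$. For the first, use induction and (8). The term containing $e_0$ has norm at most $2(t+1)\rho^t\|e_0\|_*$. The sum has norm at most

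$$(t+1)\rho^t\|e_0\|_*\cdot\frac{9c}{\rho}\sum_{s\ge0}(s+1)^2\rho^s,$$

and the last factor is at most one for small $c$. This proves (9). By Theorem 2, (4) and $\gamma_p^*\ge1/(mn)$, the condition $\|e_0\|_*\le c/M$ holds if $C_0=C_0(\theta)$ is large enough.

*The objective.* For $\gamma=\gamma^{t_0+t}$ we have $\gamma a\propto\exp R(e_t)$. Lemma 1(b) and Hoeffding's lemma give

$$\frac{J(\gamma)}{J^*}\le\mathbb E_\gamma[\gamma a]\;\mathbb E_\gamma[1/(\gamma a)]\le\exp\|R(e_t)\|_\infty^2.$$

By (8), $\|R(e_t)\|_\infty\le(\kappa\sqrt{mn}+1)\|e_t\|_*$. Now (9) and $\rho^{-2t_0}\le(mn)^{O_\theta(1)}$ prove the theorem for $T\ge t_0$. For $T<t_0$, it follows from Theorem 2 and the same bound on $\rho^{-2t_0}$. ∎

## 4. The Lower Bound Analysis

We now show that no deterministic algorithm improves the base $\rho^2$.

**Theorem 4.** *Fix $\theta\in(0,1)$ and let $T\ge T_0(\theta)$. For every deterministic algorithm that makes at most $T$ calls and outputs $\hat\gamma\in\Delta$, there is a $\theta$-separated instance with unit diagonal, $m\le8T^3$ and $n=2k\le16T$, on which*

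$$\mathrm{err}(\hat\gamma)\ge T^{-19}\rho^{2T}.$$

### 4.1 Building Blocks

For $\vartheta\in(0,1)$ and $|Y|\le M$, let

$$B(M,Y)=\begin{pmatrix}M&\sqrt\vartheta\,Y\\ \sqrt\vartheta\,Y&\vartheta M\end{pmatrix}.$$

This matrix is positive semidefinite and linear in $(M,Y)$. Its larger eigenvalue lies in $[M,M+|Y|]$, and its smaller eigenvalue is at most $\vartheta M$. For $M>0$, its top eigenvector is $(\cos\phi,\sin\phi)$, where $|\phi|<\pi/4$ and $\tan2\phi=2\sqrt\vartheta\,Y/((1-\vartheta)M)$. The alignment of $B(1,y)$ with this vector is $\alpha+\beta y$, where

$$\alpha=\cos^2\phi+\vartheta\sin^2\phi,\qquad\beta=\sqrt\vartheta\sin2\phi=\frac{2\vartheta Y}{\sqrt{(1-\vartheta)^2M^2+4\vartheta Y^2}}. \tag{10}$$

The next lemma lets us work with block diagonal kernels.

**Lemma 2.** *Let $d$ be a power of two. Suppose that the $K_p$ are block diagonal with $d$ blocks of size two, and all have trace $\tau>0$. There is an orthogonal matrix $U$, depending only on $d$, such that every $(2d/\tau)\,U^\top(K_p\otimes I_2)U$ has unit diagonal.*

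*Proof.* Choose four real orthogonal $2\times2$ matrices $O$ that are pairwise orthogonal in the trace inner product. For example, take $I$, the two reflections $\mathrm{diag}(1,-1)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and a quarter turn. The vectors $v=\mathrm{vec}(O)/\sqrt2$ form an orthonormal basis, and $v^\top(B\otimes I_2)v=\mathrm{Tr}(B)/2$ for every $B$. Let the columns of $U$ be the vectors $h\otimes v$, where $h$ ranges over the columns of a normalized Hadamard matrix of order $d$. Every diagonal entry of $U^\top(K_p\otimes I_2)U$ is then $\tau/(2d)$. ∎

This transformation turns an instance with $k=d$ into one with $n=4d$ and $k=2d$. It multiplies $J$ and the alignments by a common constant. It preserves separation and relative errors, and the answer to a call on the new instance can be computed from an answer on the old one.

### 4.2 Proof of Theorem 4

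Implicit constants in this proof depend only on $\theta$. Let $d$ be the least power of two with $d\ge T+2$, and set

$$\eta=\frac1T,\qquad N=2T^2,\qquad m=dN,\qquad b=\frac{\eta^2}m,\qquad\vartheta=\theta\Big(\frac{1-\eta}{1+\eta}\Big)^2.$$

For large $T$ we have $d\le4T$. We construct block diagonal kernels with $k=d$ and apply Lemma 2 at the end.

**The instances.** Divide the $m$ indices into layers $G_1,\dots,G_d$ of size $N$, and divide each layer into fixed pairs. Every index $p\notin G_d$ carries a number $\sigma_p\in[-1,1]$, and the two numbers in a pair are opposite. Each kernel has two nonzero blocks:

- For $p\in G_j$ with $j<d$, block $j$ is $B(1,-\sigma_p)$ and block $j+1$ is $B(1,\sigma_p)$.
- For $p\in G_d$, block $d$ is $B(1,0)$ and block $1$ is $B(1,b)$.

All traces are equal. For $w=\gamma^2$, put

$$W_j=\sum_{p\in G_j}w_p,\qquad W_0=W_d,\qquad\xi_j=\sum_{p\in G_j}\sigma_pw_p\quad(1\le j<d),\qquad\xi_0=bW_d,\qquad\xi_d=0.$$

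Block $j$ of $K_\gamma$ is $B(M_j,Y_j)$, with $M_j=W_{j-1}+W_j$ and $Y_j=\xi_{j-1}-\xi_j$.

**The adversary.** We may assume that the algorithm makes exactly $T$ calls. Treat its output as query $T+1$. When query $t\le T$ arrives, choose the numbers on layer $t$ so that $\xi_t$ vanishes at queries $1,\dots,t$. When query $T+1$ arrives, choose the numbers on each remaining layer $j<d$ so that $\xi_j$ vanishes at all $T+1$ queries.

Each choice imposes at most $T+1$ homogeneous linear equations on $N/2$ variables in $[-1,1]$, one variable per pair. Take a vertex of this nonempty polytope. At most $T+1$ of its coordinates differ from $\pm1$, so

$$\sum_{\text{pairs in }G_j}\sigma_p^2=(1-O(\eta))\,N/2. \tag{11}$$

The answer to query $t$ does not depend on later choices. Those choices ensure that $\xi_j=0$ at this query for all $j\ge t$. Thus $K_\gamma$ is already determined, and its blocks $t+1,\dots,d$ are diagonal. Build $H$ from eigenvectors supported on single blocks. Use coordinate vectors on diagonal blocks, and break ties by a fixed order. A kernel in a layer $t<j<d$ is supported on diagonal blocks of $K_\gamma$, so its alignment does not involve $\sigma_p$. All other kernels are already known.

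Every answer is therefore correct for the final instance, and

$$\xi_{T+1}(\hat\gamma)=0. \tag{12}$$

**The instance is $\theta$-separated.** Taking the first coordinate of every block shows that $J(\gamma)\ge\sum_jM_j=2\|\gamma\|_2^2$. At $\gamma^0$, every $M_j$ equals $\bar M=2N/m^2$, and the only nonzero $Y_j$ is $Y_1=b\bar M/2$. Hence $J(\gamma^0)\le(2/m)(1+b)$. For $\gamma\in S$, it follows that

$$\sum_p(m\gamma_p-1)^2=m^2\|\gamma\|_2^2-m\le mb=\eta^2. \tag{13}$$

In particular, $(1-\eta)^2\bar M\le M_j\le(1+\eta)^2\bar M$ for every $j$. Each block has one eigenvalue at least $(1-\eta)^2\bar M$. Its other eigenvalue is at most $\vartheta(1+\eta)^2\bar M=\theta(1-\eta)^2\bar M$. This proves separation. It also shows that on $S$, the maximizer $H$ spans the top eigenvectors of the $d$ blocks.

**The optimum reaches layer $T+1$.** Evaluate all quantities at $\gamma^*$. By (13) and the pairing,

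$$w_p=\frac{1+O(\eta)}{m^2},\qquad M_j=(1+O(\eta))\bar M,\qquad Y_j=O(\eta)\bar M,\qquad J^*=(1+O(\eta))\frac2m.$$

Let $\alpha_j,\beta_j$ be given by (10) for block $j$, and put $h=\theta/(1-\theta)$. Then

$$\alpha_j=1+O(\eta),\qquad\beta_j=c_jY_j,\qquad c_j=(1+O(\eta))\,\frac{hm^2}N.$$

For $p\in G_j$ with $j<d$, the alignment is $a_p^*=A_j-\sigma_pD_j$, where $A_j=\alpha_j+\alpha_{j+1}$ and $D_j=\beta_j-\beta_{j+1}$. Lemma 1(c) gives $w_p=(J^*/a_p^*)^2$. So a pair $\{p,p'\}$ contributes exactly

$$\sigma_p(w_p-w_{p'})=\frac{4\sigma_p^2A_jw_pw_{p'}}{(J^*)^2}\,D_j$$

to $\xi_j$. Summing over the pairs and using (11), we get $\xi_j=(1+O(\eta))(N/m^2)D_j$. Since $D_j=c_jY_j-c_{j+1}Y_{j+1}$, we obtain the exact recurrence

$$\xi_j=h_j^-(\xi_{j-1}-\xi_j)-h_j^+(\xi_j-\xi_{j+1})\qquad(1\le j<d), \tag{14}$$

with coefficients $h_j^\pm=(1+O(\eta))h$. The approximations affect only the coefficients. This matters because $\xi_j$ will be exponentially small.

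As $\xi_d=0$, backward induction in (14) gives $\xi_j=r_j\xi_{j-1}$, where $r_d=0$ and

$$r_j=\frac{h_j^-}{1+h_j^-+h_j^+(1-r_{j+1})}\in(0,1).$$

From $\kappa-1=4h$ we get $2+1/h=\rho+1/\rho$. Therefore $r_j=f(r_{j+1})+O(\eta)$, with $f(r)=1/(\rho+1/\rho-r)$. The function $f$ is increasing on $[0,1]$, fixes $\rho$, and has derivative at most $\rho^2$ on $[0,\rho]$. Hence

$$(\rho-r_j)_+\le\rho^2(\rho-r_{j+1})_++O(\eta),\qquad\text{so that}\qquad r_j\ge\rho\big(1-\rho^{2(d-j)}-O(\eta)\big).$$

Multiply these bounds for $1\le j\le T+1$. Since $d\ge T+2$ and $\eta=1/T$, the product is $\Omega(\rho^T)$ for large $T$. Also, $\xi_0\ge(1-\eta)^2bN/m^2\ge m^{-3}$. Thus

$$\xi_{T+1}(\gamma^*)=\Omega(m^{-3}\rho^T).$$

**The error.** By (12) and Cauchy–Schwarz,

$$\xi_{T+1}(\gamma^*)\le\sum_p\big|\hat\gamma_p^2-(\gamma_p^*)^2\big|\le2\|\hat\gamma-\gamma^*\|_1\le2\Big(\sum_p\frac{(\hat\gamma_p-\gamma_p^*)^2}{\gamma_p^*}\Big)^{1/2}.$$

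Now (4) gives $J(\hat\gamma)/J^*-1=\Omega(m^{-6}\rho^{2T})=\Omega(T^{-18}\rho^{2T})$. Taking logarithms proves the theorem for large $T$. ∎

Theorems 3 and 4 give the matching call counts stated in the introduction. Since $\rho\to1$ as $\theta\to1$, Theorem 4 also shows that some assumption is needed. There are no constants $C$ and $r<1$ for which a deterministic algorithm has error at most $(mnT)^Cr^T$ on all instances with unit diagonal.

## 5. Comparison of the Existing Algorithms

Liu et al. (2020) compare (2) and (3) experimentally. We give worst-case results for both, starting from uniform weights.

### 5.1 Alternating Optimization

**Theorem 5.**

(a) *If $\theta<1/5$, then on every globally $\theta$-separated instance the iteration (3) satisfies*

$$\mathrm{err}(\gamma^t)\le2\Big(\frac{4\theta}{1-\theta}\Big)^t\log(n/k).$$

(b) *For every $\theta\in(1/5,1)$, there is a globally $\theta$-separated instance with $m=2$, $n=4$ and $k=2$ on which (3) approaches a cycle of two non-optimal points.*

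*Proof.* (a) Put $\ell=2q-2=4\theta/(1-\theta)<1$. Let $b^0=k\mathbf 1$ and $b^{t+1}=a(\gamma^t)$. Every $b^t$ is a positive minorant, and $\gamma^t\propto1/b^t$. We track the objective *before* normalization:

$$C_t=J(1/b^t),\qquad D_t=\sum_p1/b_p^t,\qquad c_t=\log(C_tJ^*).$$

Since $J(\gamma^t)=C_t/D_t^2$, we have $c_t=\mathrm{err}(\gamma^t)+2\log(D_tJ^*)$. Both terms are nonnegative, the second by Lemma 1(b).

Apply (6) at $\tau=1$, with $\gamma=1/b^t$ and $\tilde\gamma=1/b^{t+1}$. Hölder's inequality and the minorant property of $b^t$ give

$$C_{t+1}^q\le C_t^{q-1}\sum_p\Big(\frac{b_p^t}{(b_p^{t+1})^2}\Big)^{\ell}\Big(\frac1{b_p^{t+1}}\Big)^{1-\ell}\le C_t^{q-1}C_{t+1}^\ell D_{t+1}^{1-\ell}.$$

Multiply by $(J^*)^q$, take logarithms, and use $\log(D_{t+1}J^*)\le c_{t+1}/2$. This yields

$$\Big(1+\frac\ell2\Big)c_{t+1}\le\frac\ell2c_t+\ell c_{t+1}+\frac{1-\ell}2c_{t+1},$$

which simplifies to $c_{t+1}\le\ell c_t$. Finally, $C_0=m^2J(\gamma^0)/k^2$, so $c_0\le2\log(n/k)$ by Lemma 1(a).

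(b) Take $\vartheta=\theta$, $K_1=B(1,1)$ and $K_2=B(1,-s)$, with $0<s\le1$ and $k=1$. Lemma 2 converts this into an instance of the stated size. Every combined kernel has the form $B(M,Y)$, so the instance is globally $\theta$-separated.

In the coordinate $x=\log(\gamma_1/\gamma_2)$, the iteration is $x\mapsto\Phi_s(x)$, where

$$\Phi_s(x)=\log\frac{\alpha-s\beta}{\alpha+\beta},\qquad\frac YM=\frac{e^{2x}-s}{e^{2x}+1},$$

and $\alpha,\beta$ are given by (10). We have $\beta/\alpha=2v/(1+v^2)$ with $v=\sqrt\theta\tan\phi$. Here $v$ is strictly increasing in $x$, and $|v|<\sqrt\theta$. So $\Phi_s$ is bounded and strictly decreasing. Its unique fixed point $x_s$ corresponds to $\gamma^*$.

For $s=1$, we have $x_s=0$ and $\Phi_s'(0)=-4\theta/(1-\theta)<-1$. Fix $s<1$ so close to $1$ that $\Phi_s'(x_s)<-1$ still holds. Then $\Phi_s(0)<0$, so $x_s\ne0$.

By injectivity, the orbit of $0$ never hits $x_s$. Since $x_s$ is repelling, the orbit does not converge to it. The map $\Phi_s\circ\Phi_s$ is increasing and bounded, so the even and odd iterates each converge. Their limits are exchanged by $\Phi_s$, and neither can equal $x_s$. ∎

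### 5.2 Reduced Gradient Descent

**Theorem 6.** *Let $\theta\in(0,1)$, let $k\ge1$, and let $m\ge3$ be odd. There is a globally $\theta$-separated instance on which (3) finds $\gamma^*$ in one step, while (2) with exact line search and any fixed rule for the initial tie satisfies*

$$J(\gamma^t)\ge\Big(1+\frac1{48}\Big)J^*\qquad\text{for all }t\le\frac{m-1}{56}.$$

*Proof.* Write $m=2h+1$, and label the kernels so that the initial choice is $u=1$. Let $c_1=1$. Let $c_p=2$ for $h$ further indices, and $c_p=3$ for the remaining $h$. Choose an integer $s\ge3/\theta$, put $n=ks$, and define

$$K_p=(1-\tau_p)I_n+\tau_p\,I_k\otimes\mathbf 1_s\mathbf 1_s^\top,\qquad1+(s-1)\tau_p=c_ps/3.$$

These kernels have unit diagonal and a common top eigenspace of dimension $k$. Their eigenvalue on it is $c_ps/3$, and their other eigenvalues lie in $[0,1]$. So the instance is globally $\theta$-separated. Up to a constant factor, $J(\gamma)=\sum_pc_p\gamma_p^2$. Hence (3) returns $\gamma^*\propto1/c$ at once.

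We have $J^*=6/(5h+6)$ and

$$J(\gamma^0)-J^*=\frac{h(h+11)}{m^2(5h+6)}\ge\max\Big\{\frac h{5m^2},\frac{J^*}{24}\Big\}.$$

The first direction is proportional to $(3h,-1,\dots,-1,-2,\dots,-2)$. The optimal step along this vector is $5/(m(9h+14))$, and it lowers $J$ by $25h/(m^2(9h+14))$. So $\gamma^1$ is positive, its first weight is strictly the largest, and

$$r:=\frac{J(\gamma^1)-J^*}{J(\gamma^0)-J^*}\ge1-\frac{14}h.$$

While $u=1$ and the weights are positive, (2) is Euclidean steepest descent in $(\gamma_2,\dots,\gamma_m)$. It stays in the plane of vectors that are constant on each of the two groups. We now use the classical zigzag of steepest descent in a plane (Akaike, 1959). Successive gradients are orthogonal, so the errors alternate between two lines. Each step is the projection onto the other line, in the inner product defined by the quadratic. Every step therefore multiplies $J-J^*$ by $r$, and $\gamma^{t+2}-\gamma^*=r(\gamma^t-\gamma^*)$.

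The iterates thus lie on the segments from $\gamma^0$ and $\gamma^1$ to $\gamma^*$. They remain positive, and for $t\ge1$ their first weight is strictly the largest. By induction, this description holds for all $t$. For $t\le h/28$ we have $r^t\ge1/2$, which proves the claim. ∎

## 6. Conclusion

For $\theta$-separated instances with unit diagonal, the best worst-case linear rate of a deterministic SimpleMKKM solver is $\rho^2$ per kernel $k$-means call, up to factors polynomial in $m$, $n$ and $T$. A multiplicative update with momentum attains it when $\theta$ is known. Reduced gradient descent with exact line search does not. When the gap holds for all weights, the threshold for plain alternation is an eigenvalue ratio $\lambda_k/\lambda_{k+1}$ of five. We have not treated the boundary case $\theta=1/5$.

The lower bound concerns deterministic algorithms, lets $k$ grow with $T$, and uses separation on the initial sublevel set. It remains open whether randomization, a fixed number of clusters, or global separation permits a better rate.
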